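# PAC Learning of Reversible Probabilistic Automata without Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Finite Automata (PFA) and Hidden Markov Models (HMMs) can encode noisy parities, so they are believed not to be learnable in polynomial time. Algorithms based on the Method of Moments (MoM) avoid this barrier by paying for side parameters of the target, such as a singular value or the probability of a prefix. These parameters can be exponentially small. We prove that none is needed when the hidden dynamics is reversible. Every reversible PFA, and every HMM with a reversible hidden chain, can be learned in total variation from ordinary samples. The running time is polynomial in the number of states, the alphabet size, the length and the inverse accuracy, and the output is always a probability distribution. The same algorithm learns every low-rank sequence distribution from random prefixes followed by two independent continuations, where the best earlier algorithm uses adaptive conditional queries. Finally, we show that an inverse polynomial violation of reversibility brings back the hardness of noisy parities.

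## 1. Introduction

We study the estimation of a distribution over sequences that is generated by a hidden finite-state process. Polynomially many samples are enough for this task, and the difficulty is computational. Iterative methods such as Baum-Welch can stop at local optima. Moreover, an efficient learner for all PFA or all HMMs would learn parities with noise (Kearns et al., 1994; Mossel & Roch, 2005).

Positive results therefore restrict the target. The bounds for spectral algorithms depend on the least nonzero singular value of a block of the Hankel matrix (Hsu et al., 2012; Balle, 2013; Fanizza et al., 2023). State merging needs deterministic automata with distinguishable states (Clark & Thollard, 2004). Other results assume smoothed parameters (Bhaskara et al., 2019) or informative observations (Golowich et al., 2022), or only control the average error of one-step predictions (Sharan et al., 2018). Arbitrary HMMs become learnable in polynomial time if the learner may ask for continuations of prefixes of its choice (Mahajan et al., 2023; Liu & Moitra, 2025).

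Our starting point is the work of Glaude & Pietquin (2016). They use a structural restriction, residuality, under which the future of each hidden state can be read from the data after a suitable prefix. Their algorithm always returns a proper distribution. It still needs a given basis, and its bound depends on a singular value and on the rarest prefix of the basis. This leads to the following question. Is there a natural class of nondeterministic models whose structure alone makes them learnable from ordinary samples?

We show that the reversible models form such a class. They include random walks on undirected graphs with labelled edges, and noisy observations of any Markov chain that satisfies detailed balance, the usual model of a physical system at equilibrium (Noé et al., 2013). We assume nothing about singular values, emissions, mixing time or identifiability, and no basis is given. To our knowledge, this is the first polynomial-time algorithm for this class.

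The proof has two parts. First, in a reversible model the past, read backwards, is a second independent copy of the future. The Hankel matrix is then a Gram matrix, so we can measure whether two events have the same probability from every hidden state, although no state is ever identified. Second, we must find the events to measure, since individual words are too rare. Our hypothesis predicts each letter by a ridge regression along the whole word generated so far. When this regression has a small value, the prediction is accurate on average. When it often has a large value, its dual solution defines a new event, and this can happen only polynomially many times.

Several ingredients come from earlier work. Growing a table of tests goes back to Angluin (1987), and representing states by tests to Littman et al. (2001). The positivity we use is known in physics as reflection positivity (Fröhlich et al., 1978). Liu & Moitra (2025) control error growth by convex optimization at generation time. Golowich et al. (2025), who use logit queries, solve a program along the generated sequence and add futures adaptively. Like them, we count additions with the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011). The step that removes the queries is the conversion of dual solutions into bounded tests, in Lemma 7.

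Section 2 fixes notation. Section 3 describes reversible models and what can be sampled from them. Section 4 gives the algorithm and its analysis. Section 5 proves the hardness result, and Section 6 compares our guarantees with earlier ones.

## 2. Background

### 2.1. Automata and Hidden Markov Models

Let $\Sigma$ be a finite alphabet. A Multiplicity Automaton (MA) with $d$ states consists of vectors $\alpha_0,\alpha_\infty\in\mathbb R^d$ and matrices $A_o\in\mathbb R^{d\times d}$, $o\in\Sigma$. It realizes the function
$$p(o_1\dots o_t)=\alpha_0^\top A_{o_1}\cdots A_{o_t}\alpha_\infty .$$
We write $A_u$ for the product of matrices along a word $u$. The automaton is a PFA if its weights are non-negative, $\mathbf 1^\top\alpha_0=1$, $\alpha_\infty+\sum_oA_o\mathbf 1=\mathbf 1$, and it stops with probability one. A distribution on $\Sigma^\star$ is called a stochastic language. We denote by $\ell\ge1$ an upper bound on its mean length.

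An HMM consists of a stationary Markov chain $(S_t)_{t\in\mathbb Z}$ on $d$ states and letters $X_t$. Given the chain, the letters are independent and each is drawn from an emission law determined by $S_t$.

We say that an algorithm *learns* a distribution if, with probability $1-\delta$, it returns a probability distribution within $\ell_1$ distance $\epsilon$ of it. The returned distribution must be samplable and exactly evaluable in polynomial time. It is thus both a generator and an evaluator in the sense of Kearns et al. (1994).

### 2.2. Hankel Matrices and Tests

The Hankel matrix of $p$ has entries $H[u,v]=p(uv)$. Its rank, called the rank of $p$, is the least number of states of a MA realizing $p$ (Carlyle & Paz, 1971). Spectral algorithms estimate a block of $H$ indexed by words. Our blocks will be indexed by functions of words.

Let $P$ be a distribution on $\Sigma^T$. For $|v|\le T$, we write $P(v)$ for the probability that the word **ends** with $v$. Hence $P(v)=\sum_oP(ov)$ when $|v|<T$. For a real function $g$ on $\Sigma^j$, let $P(g)=\sum_vP(v)g(v)$. For a word $u$, let $u\cdot g$ be the function on $\Sigma^{|u|+j}$ that equals $g(v)$ at $uv$ and vanishes on words not starting with $u$.

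A *test of length $j$* is a function $f:\Sigma^j\to[-1,1]$. It may be given by a randomized program whose output on $v$ lies in $[-1,1]$ and has mean $f(v)$.

## 3. Reversible Automata

Fix a known involution $o\mapsto\bar o$ of $\Sigma$, for instance the identity. The mirror of $u=o_1\dots o_t$ is $\bar u=\bar o_t\dots\bar o_1$.

**Definition.** A PFA is *reversible* if there are positive numbers $\nu(s)$ such that, for all states $s,s'$ and letters $o$,
$$\nu(s)A_o[s,s']=\nu(s')A_{\bar o}[s',s],\qquad \alpha_0[s]=\nu(s)\alpha_\infty[s].\tag{1}$$
An HMM is *reversible* if $(S_0,S_1)$ and $(S_1,S_0)$ have the same law. A stochastic language $p$ is *reflection positive* if the matrix $(p(\bar uv))_{u,v}$ is symmetric and positive semidefinite.

**Proposition 1.** *A stochastic language is reflection positive of rank at most $d$ if and only if it is realized by a MA with at most $d$ states such that $\alpha_0=\alpha_\infty$ and $A_{\bar o}=A_o^\top$. In particular, this holds for the language of a reversible PFA with $d$ states.*

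*Proof.* For such a MA, $p(\bar uv)=\langle A_u\alpha_\infty,A_v\alpha_\infty\rangle$. Conversely, write $p(\bar uv)=\langle b_u,b_v\rangle$, where the $b_v$ span a Euclidean space of dimension at most $d$. We have $\langle b_u,b_{ov}\rangle=\langle b_{\bar ou},b_v\rangle$. This shows that $A_ob_v=b_{ov}$ defines a linear map and that $A_o^\top=A_{\bar o}$. We take the vector of the empty word as $\alpha_0$ and $\alpha_\infty$.

For a reversible PFA, let $D=\operatorname{diag}(\nu)$. By Equation (1), the matrices $D^{1/2}A_oD^{-1/2}$ and the vector $D^{1/2}\alpha_\infty=D^{-1/2}\alpha_0$ have the required form. □

**Example.** Consider a walk on the states $0,\dots,n$, started at $0$. States $i-1$ and $i$ are joined by two undirected edges labelled $(i,0)$ and $(i,1)$. State $n$ has two loops labelled $0$ and $1$. Each available edge or loop is taken with probability $1/4$, and state $0$ stops with probability $1/2$. This PFA is reversible with $\nu=2$. Its language $p_0$ has rank $n+1$ and mean length $2n+1$.

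The nonzero singular values of its Hankel matrix are the eigenvalues of $\sum_vb_vb_v^\top$. No word has probability above $2^{-n}$ from state $n$, so the corresponding diagonal entry is at most $2^{1-n}$. Every block of rank $n+1$ therefore has a nonzero singular value at most $2^{1-n}$. Thus reversibility does not imply the usual spectral assumptions.

We now isolate what the algorithm needs.

**Definition (Twin sampler).** Let $P$ be a distribution on $\Sigma^T$. Suppose that for each $1\le j\le T$ there are vectors $\beta_v\in\mathbb R^d$, for $v\in\Sigma^j$, and $\gamma^j_u\in\mathbb R^d$, for $|u|\le T-j$, such that
$$P(uv)=\langle\gamma^j_u,\beta_v\rangle,\qquad \sum_{u\in\Sigma^i}\|\gamma_u^j\|\le\kappa\quad\text{for all } i\le T-j.\tag{2}$$
A *$(d,\kappa)$ twin sampler* takes $j$ as input. It outputs each pair $(v,v')\in\Sigma^j\times\Sigma^j$ with probability $\langle\beta_v,\beta_{v'}\rangle$, and outputs nothing with the remaining probability.

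Norms without a subscript are Euclidean or operator norms. The vectors are unknown to the learner.

Put $\beta(g)=\sum_vg(v)\beta_v$. For tests $f,g$ of the same length, $\langle\beta(f),\beta(g)\rangle$ is the mean of $f(v)g(v')$, counted as zero when nothing is output. It can therefore be estimated by averaging, with independent runs of the two programs. Taking $g=f$ gives
$$\|\beta(f)\|\le1\quad\text{for every test } f.\tag{3}$$

**Proposition 2.** *Suppose that for each $j$ there is a finite random variable $S$ given which the last $j$ letters are independent of the others. Suppose that the functions $s\mapsto\Pr[\text{the word ends with }v\mid S=s]$, $v\in\Sigma^j$, span a space of dimension at most $d$. Then drawing two conditionally independent copies of the last $j$ letters is a $(d,d)$ twin sampler.*

*Proof.* Let $\beta_v$ be these functions, viewed in the $L^2$ space of the law of $S$. The pair $(v,v')$ has probability $\langle\beta_v,\beta_{v'}\rangle$.

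For $|u|=i$, let $C_u(s)$ be the conditional probability that the $i$ letters before the last $j$ spell $u$. Let $\gamma_u^j$ be the projection of $C_u$ on the span of the $\beta_v$. Conditional independence gives $P(uv)=\langle\gamma_u^j,\beta_v\rangle$. Let $(e_k)$ be an orthonormal basis of the span. Since $C_u\ge0$ and $\sum_uC_u=1$,
$$\sum_u\|\gamma^j_u\|\le\sum_k\sum_u\big|\mathbb E[C_u(S)e_k(S)]\big|\le\sum_k\mathbb E|e_k(S)|\le d.\qquad□$$

To treat stochastic languages, we add a letter $\#$ and pad words on the left.

**Proposition 3.** *Let $p$ be a stochastic language with $p(xv)=\langle a_x,b_v\rangle$ in $\mathbb R^d$ and $\sum_{x\in\Sigma^\star}\|a_x\|\le\kappa_0$. Suppose that for every $j\ge1$ we can output each $(v,v')\in\Sigma^j\times\Sigma^j$ with probability $\langle b_v,b_{v'}\rangle$. Let $P$ be the law of the last $T$ letters of $\#^Tw$, for $w\sim p$. Then, with samples of $p$, we obtain a $(d+1,\,2\kappa_0+2)$ twin sampler for $P$.*

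*If $p$ is reflection positive of rank at most $d$, these hypotheses hold with $\kappa_0=d\sqrt{\ell+1}$, and only samples of $p$ are needed.*

*Proof.* Toss a fair coin. On heads, run the given procedure. On tails, draw two words from $p$, and if both are shorter than $j$, output them padded to length $j$. The corresponding vectors are
$$\beta_v=(b_v,0)/\sqrt2\quad(v\in\Sigma^j),\qquad \beta_{\#^iw}=(0,p(w))/\sqrt2\quad(i\ge1),$$
and zero for all other words. Let the first component of $\gamma^j_u$ be $\sqrt2\sum_xa_x$, summed over the $x$ such that $\#^Tx$ ends with $u$. Let its last coordinate be $\sqrt2$ if $u\in\#^\star$, and $0$ otherwise. Each $x$ contributes to exactly one $u$ of each length, so Equation (2) holds.

Now let $p(\bar uv)=\langle b_u,b_v\rangle$, and set $a_x=b_{\bar x}$. Draw $w\sim p$. If $|w|=2j$, write $w=\bar vv'$ with $|v|=j$ and output $(v,v')$. This has the required law. For any finite set of words and any signs,
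$$\Big\|\sum_x\pm b_x\Big\|^2\le\sum_{x,x'}p(\bar xx')\le\ell+1,$$
because a word $w$ has $|w|+1$ factorizations. Choosing the signs of one coordinate shows that its absolute values sum to at most $\sqrt{\ell+1}$. Hence $\sum_x\|b_x\|\le d\sqrt{\ell+1}$. □

## 4. Learning Reversible Automata

In this section we have samples of a distribution $P$ on $\Sigma^T$ and a $(d,\kappa)$ twin sampler. We may assume that $\kappa\ge1$ and $\epsilon\in(0,1)$ are rational. Put $K=|\Sigma|+1$ and
$$N=2K^2m,\qquad B=\frac{24TN}{\epsilon},\qquad \lambda=\Big(\frac{\epsilon}{28T^2K\kappa B}\Big)^2,\qquad \zeta=\frac{\lambda}{4N},\qquad\tau=2\zeta,$$
where $m$ is the least positive integer such that
$$2^m>(1+Km/\tau^2)^{Kd}.\tag{4}$$
As $1/\tau$ is polynomial in $m$, we have $m=O(Kd\log(KdT\kappa/\epsilon))$.

### 4.1. The Tables

For $1\le j<T$, the algorithm keeps a list $\mathcal F_j$ of at most $m$ tests of length $j$, initially empty. The list $\mathcal F_0$ contains only the constant test $1$, and $\mathcal F_T$ is empty. For $1\le j\le T$, let $\mathcal E_j$ consist of the tests of $\mathcal F_j$ and the tests $o\cdot f$ with $o\in\Sigma$, $f\in\mathcal F_{j-1}$.

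For a real function $g$ on $\Sigma^j$, define
$$h_j(g)=\big(\langle\beta(f),\beta(g)\rangle\big)_{f\in\mathcal E_j},\qquad \mathbf x_j(g)=\big(h_j(g),\,(h_{j+1}(o\cdot g))_{o\in\Sigma}\big),$$
the latter for $j<T$. Both maps are linear in $g$.

Let $G_j$ be the Gram matrix of the vectors $\beta(f)$, $f\in\mathcal E_j$. Its columns form a block $H_j$, with columns $h_j(f)$ for $f\in\mathcal F_j$, and blocks $H_j^o$, with columns $h_j(o\cdot f)$ for $f\in\mathcal F_{j-1}$. Stacking $H_j$ on the blocks $H^o_{j+1}$ gives the matrix $X_j$ with columns $\mathbf x_j(f)$, $f\in\mathcal F_j$.

Hats denote estimates, stored with $O(\log(1/\zeta))$ bits. The matrices $\hat H_j$, $\hat H_j^o$ and $\hat X_j$ are all read from the same estimates $\hat G_1,\dots,\hat G_T$. Finally, let
$$V_j=[\,\lambda I\;\;\hat X_j\,],\qquad V_j^+=V_j^\top(V_jV_j^\top)^{-1}.$$
Then $V_jV_j^+=I$ and $\|V_j^+\|\le1/\lambda$, and $V_j^+\mathbf x$ is the preimage of $\mathbf x$ of least norm. All these matrices have at most $N$ rows and columns.

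### 4.2. The Generator

The tables define a distribution $Q$ on $\Sigma^T$ that writes words from right to left. Suppose it has written $v_t=o_t\dots o_1$, with $0\le t<T$, and let $q_j$ be the conditional probability with which it chose $o_j$. It sets $c_0=1$ and solves the ridge regression
$$J=\min_{c_1,\dots,c_t}\ \sum_{j=1}^t\Big(\frac{\|r_j\|^2}{\lambda^2}+\|c_j\|^2\Big),\qquad r_j=\hat H_j^{o_j}c_{j-1}-q_j\hat H_jc_j,\tag{5}$$
where $c_j\in\mathbb R^{\mathcal F_j}$. All of $c_1,\dots,c_t$ are recomputed at each step.

- If $J>B^2$, the generator *stalls* at $v_t$. It completes the word with a fixed default letter.
- Otherwise, it computes $\rho(o)=\sum_{f\in\mathcal F_t}c_t[f]\,\hat P(o\cdot f)$ and normalizes the positive parts of these numbers. If they all vanish, it puts mass one on the default letter. It rounds the result to a dyadic distribution with $O(\log(K/\zeta))$ bits per entry, moving it by at most $\zeta$ in $\ell_1$, and draws $o_{t+1}$ from it.

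The combination $\sum_fc_j[f]f$ acts as a substitute for the normalized indicator of the rare word $v_j$. Whatever the tables are, $Q$ is a probability distribution. It can be sampled and evaluated exactly by solving at most $T$ linear systems.

### 4.3. New Tests

Suppose the generator stalls at $v_t$. From the solution of Equation (5), set
$$z_j=\frac{r_j}{\lambda^2J}\quad(1\le j\le t),\qquad z_{t+1}=0.$$
For $1\le j\le t$, let $y_j$ have the block structure of $\mathbf x_j$. Its first block is $q_jz_j$. If $j<t$, its block indexed by $o_{j+1}$ is $-z_{j+1}$. All other blocks vanish. Put $\xi_j=BV_j^\top y_j$.

Setting to zero the derivative in $c_j$ in Equation (5) gives
$$\hat X_j^\top y_j=c_j/J.\tag{6}$$
Consequently
$$\|\xi_j\|^2=B^2\Big(\lambda^2\|y_j\|^2+\frac{\|c_j\|^2}{J^2}\Big)\le\frac{B^2}{J}\le1 .$$

For $1\le j<T$ and each column index $a$ of $V_j$, the *candidate* $f_{j,a}$ is the following program on inputs $v\in\Sigma^j$.

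1. Replay the generator along $v$. Output $0$ if it gives probability zero to a letter of $v$, or stalls at a proper suffix of $v$.
2. Otherwise, continue the generation from $v$ at random. Output $\xi_j[a]$ if it stalls, at $v$ or later, and $0$ if it does not.

By the bound above, this is a test. It uses only a frozen copy of the numerical tables and never calls an earlier test. Its cost therefore does not compound over the rounds.

**Algorithm 1** Twin-MoM

> **Input:** samples of $P$, a twin sampler, and $d,\kappa,T,\epsilon,\delta$.
> **Output:** a distribution $Q$ on $\Sigma^T$.
>
> **repeat**
> 1. With fresh samples, estimate to accuracy $\zeta$ all entries of the $G_j$, and all $P(o\cdot f)$ with $f\in\mathcal F_t$, $t<T$. Let $Q$ be the resulting generator.
> 2. For every candidate $f_{j,a}$, estimate all entries of $\mathbf x_j(f_{j,a})$ to accuracy $\zeta$.
> 3. If $\|V_j^+\hat{\mathbf x}_j(f_{j,a})\|\le2$ for all $j,a$, **return** $Q$. Otherwise append one violating candidate to its list $\mathcal F_j$.
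>
> **until** some list has $m$ tests. In that case **return** $Q$.

**Theorem 4.** *Given samples of $P$ and a $(d,\kappa)$ twin sampler, Algorithm 1 learns $P$ in time polynomial in $d$, $\kappa$, $|\Sigma|$, $T$, $1/\epsilon$ and $\log(1/\delta)$.*

The proof is in Section 4.4. We first derive our main result.

**Theorem 5.** *The following distributions can be learned in time polynomial in $d$, $|\Sigma|$, $1/\epsilon$, $\log(1/\delta)$ and the length parameter $\ell$ or $T$.*

*(a) Every reflection positive stochastic language of rank at most $d$ and mean length at most $\ell$, from independent samples. This includes every reversible PFA with $d$ states.*

*(b) The law of $T$ consecutive letters of any reversible HMM with $d$ states, from independent windows of length $2T+1$.*

*(c) Every distribution on $\Sigma^T$ whose prefix–suffix matrix has rank at most $d$ at each cut, from random prefixes of each length, each followed by two independent continuations.*

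*Proof.* For (a), take $T=\lceil4\ell/\epsilon\rceil$ and learn the padded law $P$ to accuracy $\epsilon/2$, using Proposition 3 and Theorem 4. Map each word to its longest suffix without $\#$. The image of $P$ is within $2\ell/T\le\epsilon/2$ of $p$, by Markov's inequality. The image of $Q$ is therefore within $\epsilon$ of $p$. It gives $w$ the probability $Q(\#w)$ if $|w|<T$, and $Q(w)$ if $|w|=T$.

For (b), apply Proposition 2 to the word $X_{j-T+1}\dots X_j$ with $S=S_0$. By the Markov property and reversibility, $X_1\dots X_j$ and $X_{-1}\dots X_{-j}$ are independent and identically distributed given $S_0$. Both are read from one window.

For (c), apply Proposition 2 with $S$ equal to the first $T-j$ letters. □

### 4.4. Proof of Theorem 4

In the three lemmas below, we assume that every estimate has error at most $\zeta$. Let $\pi$ be the probability that the generator stalls. The first lemma shows that stalling is the only significant source of error.

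**Lemma 6.** *In every round, $\|Q-P\|_1\le\epsilon/2+2\pi$.*

*Proof.* For $t<T$, let $\mathcal A_t$ be the set of $v\in\Sigma^t$ such that $Q(v)>0$ and the generator stalls at no suffix of $v$, including $v$ itself. Fix $v=o_t\dots o_1\in\mathcal A_t$. From the solution of Equation (5), define
$$\varphi_j=\sum_{f\in\mathcal F_j}c_j[f]f,\qquad e_j=\beta(o_j\cdot\varphi_{j-1}-q_j\varphi_j).$$

The function inside $\beta$ is a combination of the tests of $\mathcal E_j$. Its coefficient vector $\omega$ satisfies $\|\omega\|^2\le B^2+1\le4B^2$ and $\hat G_j\omega=r_j$. Also $\|r_j\|\le\lambda B$. Hence
$$\|e_j\|^2=\omega^\top G_j\omega\le\|\omega\|\|r_j\|+\zeta N\|\omega\|^2\le4B^2\lambda.\tag{7}$$

Fix a letter $o$ and put $u_j=o\,o_t\dots o_{j+1}$, so that $u_0=ov$ and $u_t=o$. Since $Q(v_j)=q_jQ(v_{j-1})$, Equation (2) gives
$$Q(v_{j-1})P(u_{j-1}\cdot\varphi_{j-1})-Q(v_j)P(u_j\cdot\varphi_j)=Q(v_{j-1})\langle\gamma^j_{u_j},e_j\rangle .$$
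Summing over $j$ and using Equation (7), we obtain
$$|P(ov)-Q(v)P(o\cdot\varphi_t)|\le2B\sqrt\lambda\sum_{j=1}^tQ(v_{j-1})\|\gamma^j_{u_j}\|.$$

We now sum over $o$ and $v\in\mathcal A_t$. For each $j$, the word $ov$ factors as $u_jo_jv_{j-1}$. The three factors contribute at most $\kappa$, $K$ and $1$, so the total is at most $2TK\kappa B\sqrt\lambda$. Writing $\rho_v$ for the scores computed at $v$, we also have $|\rho_v(o)-P(o\cdot\varphi_t)|\le\zeta\sqrt m\,B$. Therefore
$$E_t:=\sum_{v\in\mathcal A_t}\sum_o|Q(v)\rho_v(o)-P(ov)|\le3TK\kappa B\sqrt\lambda .\tag{8}$$

Let $R(o)=Q(v)\max(\rho_v(o),0)$. Taking the positive part does not increase the distance to $P(ov)$. Normalizing $R$ to total mass $Q(v)$ moves it in $\ell_1$ by
$$\Big|Q(v)-\sum_oR(o)\Big|\le|Q(v)-P(v)|+\sum_o|R(o)-P(ov)|,$$
also when $R=0$. Rounding adds at most $\zeta Q(v)$.

Let $\Delta_0=0$ and $\Delta_{t+1}=\sum_{v\in\mathcal A_t}\sum_o|Q(ov)-P(ov)|$. As $\mathcal A_t\subseteq\Sigma\mathcal A_{t-1}$ for $t\ge1$, we get $\Delta_{t+1}\le\Delta_t+2E_t+\zeta$. Thus
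$$\Delta_T\le7T^2K\kappa B\sqrt\lambda=\epsilon/4 .$$
The words outside $\Sigma\mathcal A_{T-1}$ have mass $\pi$ under $Q$. Hence
$$\|Q-P\|_1=2\sum_w\max(Q(w)-P(w),0)\le2\Delta_T+2\pi .\qquad□$$

The next lemma shows that frequent stalls produce a new test. Its proof does not require $Q$ to be close to $P$. This is what prevents errors from being amplified from one length to the next.

**Lemma 7.** *If the algorithm returns in step 3, then $\pi\le\epsilon/4$.*

*Proof.* Consider a run of the generator that stalls at $v_t$. By the definition of $r_j$ and Equation (6),
$$\frac1J\sum_{j=1}^t\frac{\|r_j\|^2}{\lambda^2}=\sum_{j=1}^t\langle z_j,r_j\rangle=\langle z_1,\hat H_1^{o_1}c_0\rangle-\frac1J\sum_{j=1}^t\|c_j\|^2 .$$
So $\langle z_1,\hat H_1^{o_1}c_0\rangle=1$.

For $0\le j\le t$, let $g_j$ be the indicator of $v_j$ divided by $Q(v_j)$. Then $g_0=1$ and $o_j\cdot g_{j-1}=q_jg_j$. It follows that, for $1\le j\le t$,
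$$\langle y_j,\mathbf x_j(g_j)\rangle=\langle z_j,h_j(q_jg_j)\rangle-\langle z_{j+1},h_{j+1}(q_{j+1}g_{j+1})\rangle,$$
where the last term is absent for $j=t$. The sum telescopes. Since $\|z_1\|\le1/(\lambda B)$,
$$\sum_{j=1}^t\langle y_j,\mathbf x_j(g_j)\rangle=\langle z_1,H_1^{o_1}c_0\rangle\ge1-\frac{\zeta\sqrt N}{\lambda B}\ge\frac12 .$$
Using $V_jV_j^+=I$ and $\xi_j=BV_j^\top y_j$, we conclude that every stalled run satisfies
$$\sum_{j=1}^t\langle\xi_j,V_j^+\mathbf x_j(g_j)\rangle\ge B/2.\tag{9}$$

The functions $g_j$ can be exponentially large, but averaging over runs cancels their normalization. Indeed, by the definition of the candidates, the following is an equality of functions on $\Sigma^j$:
$$f_{j,a}=\mathbb E\big[\mathbf 1\{\text{the run stalls at a length }t\ge j\}\;\xi_j[a]\;g_j\big].$$
Taking expectations in Equation (9) and using the linearity of $\mathbf x_j$, we get
$$\frac{B\pi}{2}\le\sum_{j,a}\big(V_j^+\mathbf x_j(f_{j,a})\big)[a]\le\sum_{j,a}\|V_j^+\mathbf x_j(f_{j,a})\| .$$
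There are at most $TN$ terms. By the stopping rule, each is at most $2+\zeta\sqrt N/\lambda\le3$. Hence $\pi\le6TN/B=\epsilon/4$. □

**Lemma 8.** *No list $\mathcal F_j$, $1\le j<T$, reaches $m$ tests.*

*Proof.* For a test $f$ of length $j$, let
$$\psi(f)=\big(\beta(f),(\beta(o\cdot f))_{o\in\Sigma}\big)\in\mathbb R^{Kd}.$$
This vector does not depend on the round, and $\|\psi(f)\|^2\le K$ by Equation (3). In each round, $\mathbf x_j(f)=W\psi(f)$ for a matrix $W$ with at most $N$ rows, each of norm at most one. Let
$$C=\tau^2I+\sum_{g\in\mathcal F_j}\psi(g)\psi(g)^\top .$$

We claim that a test $f$ appended to $\mathcal F_j$ satisfies $\psi(f)^\top C^{-1}\psi(f)>1$. Otherwise we could write $\psi(f)=\tau\omega'+\sum_g\omega[g]\psi(g)$ with $\|\omega'\|^2+\|\omega\|^2\le1$. Applying $W$ and accounting for the estimation errors,
$$\|\hat{\mathbf x}_j(f)-\hat X_j\omega\|\le\tau\sqrt N+\zeta\sqrt N+\zeta N\le\lambda .$$
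Then $\hat{\mathbf x}_j(f)$ would have a preimage under $V_j$ of norm at most $\sqrt2$, and $f$ would not be appended.

By the matrix determinant lemma, each addition thus at least doubles $\det C$. After $m$ additions we would have
$$2^m\le\det(C/\tau^2)\le(1+Km/\tau^2)^{Kd},$$
which contradicts Equation (4). □

*Proof of Theorem 4.* There are at most $Tm$ rounds, with $O(TN^2)$ estimates each. Given the earlier estimates, each quantity to estimate is the mean of a samplable variable in $[-1,1]$. By Hoeffding's inequality and a union bound, $O(\zeta^{-2}\log(TN/\delta))$ samples per estimate make all of them accurate with probability $1-\delta$.

On this event, the algorithm returns in step 3 by Lemma 8. Lemmas 6 and 7 then give $\|Q-P\|_1\le\epsilon$. Each evaluation of a test solves at most $T$ linear systems. Their size and bit length are polynomial, since the tables and the $q_j$ are rounded. The running time is therefore polynomial. □

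## 5. Nearly Reversible Automata

Fix a constant $c\ge1$. We call a PFA with $d$ states *nearly reversible* if, for some positive $\nu$, the two sides of each equality in Equation (1) are within a factor $1+d^{-c}$ of each other.

In the noisy parity problem, one must recover $\theta\in\{0,1\}^n$ from pairs $(z,y)$. Here $z$ is uniform, and $y$ is $\langle\theta,z\rangle\bmod2$ flipped with probability $1/4$. We adapt the reduction of Kearns et al. (1994).

**Theorem 9.** *If nearly reversible PFA can be learned in time polynomial in $d$, $|\Sigma|$, $\ell$ and $1/\epsilon$, then noisy parity can be solved in randomized polynomial time.*

*Proof.* Let $d=2(n+1)$ and $\eta=1/\lceil3d^c\rceil$. We add a hidden bit $b$ to the walk in the Example of Section 3.

- Initially, the bit is $b$ with probability $(1+\eta(-1)^b)/2$.
- Crossing the edge $(i,x)$ in either direction adds $\theta_ix$ to $b$ modulo $2$.
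- From $(n,b)$, the automaton emits $y\in\{0,1\}$ and moves to $(n,b')$ with probability $(1+\eta(-1)^{y+b})/8$.

With $\nu=1$, Equation (1) holds up to a factor $(1+\eta)/(1-\eta)\le1+d^{-c}$. The mean length is still $2n+1$.

Call a word *marked* if it contains a loop letter. By the gambler's ruin formula, this has probability $1/(n+2)$. In a marked word, let $y$ be the first loop letter. Let $z_i$ be the parity of the bits $x$ in the letters $(i,x)$ before it. Every link has been crossed by then, so $z$ is uniform. Later loop letters are uniform and independent, because each loop refreshes $b$. The language is therefore equal to $p_0$ on unmarked words, and on marked words it is
$$p(w)=p_0(w)\big(1+\eta^2(-1)^{y+\langle\theta,z\rangle}\big).$$

We can sample $p$ from noisy parities. Take a pair $(z,y)$ and add noise to $y$ so that its bias becomes $\eta^2$. Draw $w\sim p_0$. If it is marked, adjust the bit at the first crossing of each link so that the parities equal $z$, and set the first loop letter to $y$.

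Run the learner with $\epsilon=\eta^2/(10(n+2))$, and let $\hat p$ be its output. Pair each marked word $w$ with the word $w'$ obtained by flipping its first loop letter. If $\hat p$ ties or misorders this pair, the pair contributes at least $\eta^2p_0(\{w,w'\})$ to $\|\hat p-p\|_1$. Such pairs thus carry at most one tenth of the marked mass.

Given $z$, draw a marked word with parities $z$ and compare $\hat p$ on its pair. This gives a prediction $g(z)$ that equals $\langle\theta,z\rangle\bmod 2$ with probability at least $0.9$ for uniform $z$. Let $z'$ be $z$ with bit $i$ flipped. Then $g(z)+g(z')=\theta_i$ modulo $2$ with probability at least $0.8$, and majority votes recover $\theta$. □

## 6. Discussion

Earlier spectral bounds depend on a singular value, which is exponentially small already in the Example of Section 3. Theorem 5 has no such parameter. Liu & Moitra (2025) also obtain a bound without conditioning parameters, but they query chosen prefixes adaptively and many times. Part (c) needs only two continuations of each random prefix, and parts (a) and (b) need no queries.

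Residual automata also have twin samplers, which explains the link with Glaude & Pietquin (2016). Suppose a finite set $\mathcal P$ contains, for each state, a prefix of probability at least $\mu$ whose conditional future is the future of that state. Take $b_v=(p(uv))_{u\in\mathcal P}/\sqrt{|\mathcal P|}$. Expanding over the states gives the factorization of Proposition 3 with $\kappa_0=\sqrt{|\mathcal P|}(\ell+1)/\mu$. Twins are obtained from two sample words that start with the same random element of $\mathcal P$. So residuality supplies two futures through a repeated prefix, while reversibility supplies them inside a single word.

Symmetry of the observed language under time reversal is not enough. The equal mixture of any language and its mirror image over a disjoint copy of the alphabet is symmetric, and it is as hard to learn as the original language. It is positive semidefiniteness that gives Equation (7).

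The algorithm only uses means of bounded variables to accuracy $\zeta$. Its guarantee therefore persists when the samplers are perturbed by $\zeta/4$ in total variation. This is consistent with Theorem 9, where the requested accuracy is finer than the violation of reversibility.

The result has limits. The output is a proper distribution but not an automaton, so it cannot directly initialize Baum-Welch. For HMMs, the training windows are about twice as long as the learned ones. The polynomial bounds are large and not optimized: up to logarithms, the sample size in Theorem 4 grows as $\epsilon^{-8}$. We report no experiments.

## 7. Conclusions

We proved that reversible PFA and reversible HMMs are PAC learnable from ordinary samples in polynomial time, with no basis and no spectral assumption. The algorithm builds its own tests from the dual solutions of its regressions, and it always returns a probability distribution. It also learns all low-rank distributions from pairs of continuations. Unless noisy parity is easy, the guarantee does not extend to automata that are reversible only up to an inverse polynomial factor. It remains open whether the optimal rate in $\epsilon$ can be reached efficiently, and whether the output can be a reversible automaton of polynomial size.
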